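\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\T}{^{\intercal}}
\newcommand{\bA}{\bm{A}}
\newcommand{\hA}{\widehat{\bm{A}}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\br}{\bm{r}}
\newcommand{\bp}{\bm{p}}
\newcommand{\by}{\bm{y}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\qdot}{\textbf{qdot}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ord}{ord}

\title{The Exact Convergence Rate of Conjugate Gradient after\\ Approximate Dot Products and Other Transient Errors}
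\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error in the Conjugate Gradient (CG) method continues to affect the iteration after accurate computation resumes. We determine this effect exactly, for errors of any size. Let $\bA$ be symmetric positive definite, and let CG continue in exact arithmetic from an arbitrary residual $\br$ and direction $\bp$. With $\bK=\bI-2\br\bp\T/\br\T\br$, the eigenvalues of $\bK\bA\bK\T$ are invariants of the iteration. Joining each of them to the corresponding eigenvalue of $\bA$ gives a set of at most $n$ intervals. If all of these intervals are points, CG stops within $n$ steps. Otherwise it converges, stagnates or diverges according to the sign of $2\br\T\bp-\br\T\br$. When this sign is nonzero, we give an identity for the energy norm of the error at every step, and the exact rate is determined by the Green function of the intervals. In the convergent case the run has the same coefficients as an error-free run for an explicit spectral measure. We then consider runs in which only the dot products are approximate. If finitely many of them are wrong, one alternating sum of their errors decides convergence, and the Chebyshev iteration bound grows by a factor that is independent of $\bA$. If all of them carry independent or martingale errors that are unbiased and at most $50\%$, a relative standard deviation of order $\kappa^{-1/4}$, up to a logarithm, preserves the $\sqrt{\kappa}$ rate with high probability.
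\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate computing reduces the cost of a kernel by lowering its precision or by skipping part of its work. An error bound for the kernel is useful to the extent that it can be turned into a statement about the application. Diffenderfer, Osei-Kuffuor and Menon \cite{qdot} designed a quantized and perforated dot product, \qdot, and placed it inside the Conjugate Gradient (CG) method \cite{HS}. On their test problems the iteration count did not change even at tolerances between $1$ and $10^3$. They offered this as an observation and left the effect of the approximation on CG unanalyzed.

The difficulty is that the classical theory of CG depends on the starting condition $\bp_0=\br_0$ and on every step being exact. One wrong coefficient destroys the orthogonality relations, and later exact steps do not restore them. The same situation follows a low precision phase, a replaced residual, or a hardware fault \cite{SV}. In each case the iteration continues from a pair $(\br,\bp)$ about which nothing special is known. How fast does it converge from there?

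Earlier work gives qualitative answers and upper bounds. For exact line searches and a wrong first direction, Crowder and Wolfe \cite{CW} gave an example with linear convergence. Powell \cite{Powell} proved that the method then either terminates or converges only linearly. His result does not identify the rate. For rounding errors, Greenbaum \cite{Greenbaum} showed that finitely many steps of a slightly perturbed recurrence coincide with exact steps for a larger matrix, whose eigenvalues lie in small intervals around those of $\bA$. See \cite{GS,Notay} for the use of this model and \cite{Chen} for a recent short treatment. It requires small perturbations, and it bounds the intervals without determining them. Other analyses concern the attainable accuracy of mixed precision CG \cite{BCM}, or inexact dot products in the long recurrence of GMRES \cite{GSTT}.

In this paper we solve the CG recurrence from an arbitrary pair $(\br,\bp)$, assuming exact arithmetic from that point on. The solution rests on the fact that the eigenvalues $\mu_1\le\dots\le\mu_n$ of
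\[
\Big(\bI-2\,\frac{\br\bp\T}{\br\T\br}\Big)\,\bA\,\Big(\bI-2\,\frac{\bp\br\T}{\br\T\br}\Big)
\]
are unchanged by a CG step. At a standard start the outer factor is a Householder reflector, so they equal the eigenvalues $\lambda_i$ of $\bA$. An error moves them, and so opens each $\lambda_i$ into a band with endpoints $\lambda_i$ and $\mu_i$. Suppose that some band has positive length and that $2\br\T\bp>\br\T\br$. Our main result, Theorem~\ref{thm:main}, then gives
\[
\|\be_k\|_{\bA}=\|\be_0\|_{\bA}\,\exp\!\big(-k\,g-\tfrac12(\Omega_k-\Omega_0)\big)\qquad\text{for every }k,
\]
where $g$ is the value at the origin of the Green function of the bands and $\Omega_k$ is explicit and bounded. The theorem also settles all remaining cases. In particular, it supplies the rate in Powell's alternative. Theorem~\ref{thm:measure} gives a model of Greenbaum's type for the continued run. This model is explicit, is valid for all iterations at once, and needs no smallness assumption.

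The tools come from integrable systems. Without errors, the recurrence \eqref{eq:y} below is a close relative of the discrete Neumann and Garnier maps \cite{MV,Ragnisco,Suris}. Obtaining conserved quantities from a rank-two perturbation of a fixed matrix is an idea of Moser \cite{Moser}. The Green function argument follows the theory of finite-gap Jacobi matrices \cite{Widom,SY,Teschl}, and Green functions are familiar in upper bounds for Krylov methods \cite{DTT}. We know of no earlier use of this structure to determine the convergence of a perturbed CG run. Our proofs need only the classical facts about Green functions and measures named in the text.

Section~\ref{sec:invariant} sets up the approximate iteration and derives the invariant. Section~\ref{sec:solution} solves the iteration. Section~\ref{sec:dots} applies the results to approximate dot products, first when the errors stop and then when they are random and never stop. Section~\ref{sec:examples} contains examples that can be checked by hand.

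\subsection{Notation}\label{sec:notation}

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean norm. The matrix $\bA\in\mathbb{R}^{n\times n}$ is symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. We write
\[
\bC=\bA^{1/2},\qquad \bG=\bG(z)=(\bA-z\bI)^{-1},\qquad \|\bm{v}\|_{\bA}^2=\bm{v}\T\bA\bm{v}.
\]
The order $\ord_\xi f$ of a meromorphic function is positive at a zero and negative at a pole.

Let $\cB$ be a finite nonempty union of compact real intervals of positive length. We write $g_{\cB}(z,\xi)$ for the Green function of $\overline{\mathbb{C}}\setminus\cB$ with pole at $\xi$ \cite{Ransford}. It is positive and harmonic for $z\ne\xi$ and tends to $0$ as $z\to\cB$. Near $\xi$ it differs from $-\log|z-\xi|$ by a bounded function, or from $\log|z|$ if $\xi=\infty$. It is symmetric in its arguments, and it decreases when $\cB$ is enlarged. We set it to $0$ when either argument lies in $\cB$. For $0<a<b$,
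\begin{equation}\label{eq:interval}
\exp\big(-g_{[a,b]}(0,\infty)\big)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
\end{equation}

\section{A Spectral Invariant for Approximate CG}\label{sec:invariant}

Algorithm~\ref{alg:acg} is the approximate CG kernel of \cite{qdot}, with an arbitrary dot product routine and an arbitrary first direction. A \emph{standard start} has $\bp_0=\br_0$. As usual, each $c_k$ is computed once and then reused.

\begin{algorithm}[ht]
\caption{Approximate Conjugate Gradient from a given state}\label{alg:acg}
\begin{algorithmic}[1]
\STATE \textit{Inputs}: $\bA$, $\bx_0$, and nonzero vectors $\br_0$, $\bp_0$.
\STATE $c_0\gets$ a positive approximation of $\br_0\T\br_0$
\FOR{$k=0,1,2,\dots$}
\STATE $d_k\gets$ a positive approximation of $\bp_k\T\bA\bp_k$; \quad $\alpha_k\gets c_k/d_k$
\STATE $\bx_{k+1}\gets\bx_k+\alpha_k\bp_k$; \quad $\br_{k+1}\gets\br_k-\alpha_k\bA\bp_k$ \hfill Stop if $\br_{k+1}=\bm{0}$
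\STATE $c_{k+1}\gets$ a positive approximation of $\br_{k+1}\T\br_{k+1}$; \quad $\beta_k\gets c_{k+1}/c_k$
\STATE $\bp_{k+1}\gets\br_{k+1}+\beta_k\bp_k$ \hfill Stop if $\bp_{k+1}=\bm{0}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We number the dot products in the order of their computation and define their errors $\delta_j>-1$ by
\begin{equation}\label{eq:delta}
\br_k\T\br_k=(1+\delta_{2k})\,c_k,\qquad \bp_k\T\bA\bp_k=(1+\delta_{2k+1})\,d_k .
\end{equation}
A run is \emph{exact} if every $\delta_j$ is zero. An exact run from an arbitrary state describes what happens after transient errors of any kind have ended. We put $\be_k=\bA^{-1}\br_k$. This is the error in $\bx_k$ whenever $\br_0=\bm{b}-\bA\bx_0$. A fixed positive definite preconditioner is covered by the usual change of variables.

\begin{definition}\label{def:bands}
Let $\br$ and $\bp$ be nonzero. The \textbf{balance} of the state $(\br,\bp)$ is
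\[
\vartheta=2\,\frac{\br\T\bp}{\br\T\br}-1 .
\]
Its \textbf{reflected matrix} is $\hA=\bK\bA\bK\T$, where $\bK=\bI-2\br\bp\T/\br\T\br$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\hA$. The \textbf{bands} of the state are the closed intervals with endpoints $\lambda_i$ and $\mu_i$, for those $i$ with $\lambda_i\neq\mu_i$. Their union is denoted by $\cB$.
\end{definition}

Since $\det\bK=-\vartheta$, the set $\cB$ lies in $(0,\infty)$ whenever $\vartheta\ne0$. A standard start has $\vartheta=1$ and $\cB=\emptyset$.

The two halves of a CG step take the same form after rescaling. Let
\[
\by_{-1}=\frac{\bC(\br_0-\bp_0)}{c_0},\qquad \by_{2k}=(-1)^k\br_k,\qquad \by_{2k+1}=(-1)^k\,\frac{\bC\bp_k}{c_k}.
\]
Lines 5 and 7 of Algorithm~\ref{alg:acg} then become
\begin{equation}\label{eq:y}
\by_{j+1}+\by_{j-1}=\gamma_j\bC\by_j,\qquad \gamma_j=\frac{1+\delta_j}{\|\by_j\|^2},\qquad j\ge0,
\end{equation}
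where $\gamma_{2k}=1/c_k$ and $\gamma_{2k+1}=\alpha_kc_k$. For $j\ge-1$ we introduce the rational functions
\begin{equation}\label{eq:RX}
R_j=\by_j\T\bG\by_j,\qquad X_j=2\,\by_j\T\bC\bG\by_{j+1}-1,\qquad \Delta_j=X_j^2-4zR_jR_{j+1},
\end{equation}
and the numbers $\vartheta_j=(-1)^jX_j(0)$. Note that $R_{2k}(0)=\|\be_k\|_{\bA}^2$. If $\delta_{2k}=0$, then $\vartheta_{2k}$ is the balance of $(\br_k,\bp_k)$.

When $\by_j\ne\bm{0}$, the function $R_j$ is a sum of terms $a/(\lambda_i-z)$ with $a\ge0$, not all zero. It therefore has at most $n-1$ finite zeros, and they are simple and lie in $[\lambda_1,\lambda_n]$.

\begin{lemma}\label{lem:identities}
For every $j\ge0$ for which the $j$th dot product is computed,
\begin{align}
X_j+X_{j-1}&=2\gamma_jzR_j+2\delta_j,\label{eq:I1}\\
R_{j+1}-R_{j-1}&=\tfrac12\gamma_j(X_j-X_{j-1}),\label{eq:I2}\\
\Delta_j-\Delta_{j-1}&=2\delta_j(X_j-X_{j-1}).\label{eq:I3}
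\end{align}
In particular,
\begin{equation}\label{eq:atzero}
\vartheta_j=\vartheta_{j-1}+2(-1)^j\delta_j,\qquad
R_{j+1}(0)-R_{j-1}(0)=\tfrac12(-1)^j\gamma_j(\vartheta_j+\vartheta_{j-1}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:y} and $\bA\bG=\bI+z\bG$,
\[
X_j+X_{j-1}=2\gamma_j\by_j\T\bA\bG\by_j-2=2\gamma_j\big(\|\by_j\|^2+zR_j\big)-2,
\]
which is \eqref{eq:I1}. Next, $R_{j+1}-R_{j-1}=(\by_{j+1}+\by_{j-1})\T\bG(\by_{j+1}-\by_{j-1})$, and \eqref{eq:y} turns this into \eqref{eq:I2}. Using \eqref{eq:I2},
\[
\Delta_j-\Delta_{j-1}=(X_j-X_{j-1})\,(X_j+X_{j-1}-2\gamma_jzR_j),
\]
so \eqref{eq:I3} follows from \eqref{eq:I1}. Setting $z=0$ in \eqref{eq:I1} and \eqref{eq:I2} gives \eqref{eq:atzero}.
\end{proof}

\begin{lemma}\label{lem:det}
Suppose $\delta_{2k}=0$, and let $\hA$ be the reflected matrix of $(\br_k,\bp_k)$. Then
\begin{equation}\label{eq:det}
\Delta_{2k}(z)=\frac{\det(\hA-z\bI)}{\det(\bA-z\bI)}=\prod_{i=1}^n\frac{z-\mu_i}{z-\lambda_i}.
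\end{equation}
Moreover, the bands have disjoint interiors.
\end{lemma}

\begin{proof}
To shorten the indices take $k=0$. We have $\bK\bC=\bC-2\by_0\by_1\T$. With $a=\|\by_1\|^2$, $S=\by_0\T\bC\bG\by_1$ and $\bm{U}=[\,\by_0,\ \bC\by_1\,]$, this gives $\hA=\bA+\bm{U}\bm{M}\bm{U}\T$, where
\[
\bm{M}=\begin{pmatrix}4a&-2\\-2&0\end{pmatrix},\qquad
\bm{U}\T\bG\bm{U}=\begin{pmatrix}R_0&S\\S&a+zR_1\end{pmatrix}.
\]
The quotient of determinants equals $\det(\bI+\bm{M}\bm{U}\T\bG\bm{U})$, which is
\[
(1+4aR_0-2S)(1-2S)+2R_0(4aS-2a-2zR_1)=(1-2S)^2-4zR_0R_1=\Delta_0 .
\]
Since $\det\bm{M}<0$, the matrix $\hA-\bA$ has at most one positive and one negative eigenvalue. Weyl's inequalities give $\max(\lambda_i,\mu_i)\le\min(\lambda_{i+1},\mu_{i+1})$.
\end{proof}

\begin{theorem}\label{thm:invariant}
In an exact run, $\Delta_j=\Delta$ and $\vartheta_j=\vartheta$ do not depend on $j\ge-1$. Hence the eigenvalues of the reflected matrix, the bands and the balance are the same at every iteration. If some $\by_j$ vanishes, then $\cB=\emptyset$. If $\br_k=\bm{0}$ then $\vartheta=1$, and if $\bp_k=\bm{0}$ then $\vartheta=-1$.
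\end{theorem}

\begin{proof}
The invariance follows from \eqref{eq:I3}, \eqref{eq:atzero} and \eqref{eq:det}. If $\by_{-1}=\bm{0}$, then $\Delta_{-1}\equiv1$. If $\by_j=\bm{0}$ with $j\ge0$, then $X_{j-1}\equiv-1$, so $\Delta_{j-1}\equiv1$ and $\vartheta=(-1)^j$. By \eqref{eq:det}, $\Delta\equiv1$ is equivalent to $\cB=\emptyset$.
\end{proof}

Thus the bands change only when an error is made, and \eqref{eq:I3} says exactly how a dot product error changes them. We next show that they govern the convergence.

\section{Exact Solution of the Iteration}\label{sec:solution}

Throughout this section the run is exact and $(\br_0,\bp_0)$ is arbitrary. Using principal square roots, put
\[
w(z)=\prod_{i=1}^n\Big(\frac{z-\mu_i}{z-\lambda_i}\Big)^{1/2}.
\]
This function is analytic and nonzero on $\overline{\mathbb{C}}\setminus\cB$. It satisfies $w^2=\Delta$ and $w(\infty)=1$, and $w(0)=|\vartheta|$ when $\vartheta\ne0$. By Lemma~\ref{lem:det}, its boundary values are purely imaginary in the interior of each band.

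\subsection{The Error at Every Iteration}\label{sec:rate}

Call an eigenvalue of $\bA$ \emph{active} if $\br_0$ or $\bp_0$ has a nonzero projection on its eigenspace. For an inactive eigenvalue, the projections of all the $\by_j$ vanish. For an active one, \eqref{eq:y} shows that the projections of $\br_k$ and $\br_{k+1}$ never vanish together.

Let $Z_k$ be the set of finite zeros of $R_{2k}(z)=\br_k\T\bG(z)\br_k$ that lie outside $\cB$ and are not active eigenvalues. At $\xi\in Z_k$ all the functions in \eqref{eq:RX} are analytic, so $X_{2k}(\xi)^2=w(\xi)^2\neq0$. We define
\[
s_k(\xi)=\frac{X_{2k}(\xi)}{w(\xi)}\in\{-1,1\}\quad\text{for }\xi\in Z_k,\qquad s_k(\xi)=0\quad\text{otherwise}.
\]
When $\cB\ne\emptyset$ and $\vartheta\neq0$ we also define
\begin{equation}\label{eq:Omega}
\Omega_k=\sum_{\xi\in Z_k}s_k(\xi)\,g_{\cB}(0,\xi),\qquad\text{so that}\qquad
|\Omega_k|\le(n-1)\max_{\lambda_1\le\xi\le\lambda_n}g_{\cB}(0,\xi)<\infty .
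\end{equation}
The number $\Omega_k$ is a function of the current state alone.

\begin{theorem}\label{thm:main}
Consider an exact run from arbitrary nonzero vectors $\br_0$ and $\bp_0$, with balance $\vartheta$ and band set $\cB$.
\begin{enumerate}
\item[(a)] If $\cB=\emptyset$, then $\vartheta=\pm1$ and the run stops at some $k\le n$. It stops with $\br_k=\bm{0}$ if $\vartheta=1$ and with $\bp_k=\bm{0}$ if $\vartheta=-1$.
\item[(b)] If $\vartheta=0$, the run never stops and $\|\be_k\|_{\bA}$ is constant.
\item[(c)] If $\cB\ne\emptyset$ and $\vartheta\ne0$, the run never stops, and for every $k\ge0$
\begin{equation}\label{eq:main}
\|\be_k\|_{\bA}=\|\be_0\|_{\bA}\,\exp\Big(-\sgn(\vartheta)\Big[\,k\,g_{\cB}(0,\infty)+\frac{\Omega_k-\Omega_0}{2}\Big]\Big).
\end{equation}
In particular, $\|\be_k\|_{\bA}$ lies between two positive constant multiples of $\exp(-\sgn(\vartheta)\,k\,g_{\cB}(0,\infty))$.
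\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Delta(0)=\vartheta^2$, so $\cB=\emptyset$ forces $\vartheta=\pm1$. By Theorem~\ref{thm:invariant}, the run can stop only if $\cB=\emptyset$. Part (b) now follows from \eqref{eq:atzero}. For the other parts, we construct a function whose value at $0$ is the error reduction of one step, and we locate its zeros and poles.

\emph{Step 1: the function.} Fix $k$ such that the run has not stopped at iteration $k+1$ or earlier. Write $R=R_{2k}$, $\widetilde R=R_{2k+2}$ and $\gamma=\gamma_{2k+1}$, and define on $\overline{\mathbb{C}}\setminus\cB$
\begin{equation}\label{eq:N}
N_\pm=R-\frac{\gamma}{2}(X_{2k}\pm w)=\widetilde R-\frac{\gamma}{2}(X_{2k+1}\pm w),\qquad f=\frac{N_+}{N_-}.
\end{equation}
The two expressions for $N_\pm$ agree by \eqref{eq:I2}. Using $X_{2k}^2-w^2=4zRR_{2k+1}$, then \eqref{eq:I1}, and then \eqref{eq:I2}, we find
\[
N_+N_-=R\,\big(R-\gamma X_{2k}+\gamma^2zR_{2k+1}\big)=R\,\Big(R+\frac{\gamma}{2}(X_{2k+1}-X_{2k})\Big)=R\widetilde R .
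\]
Thus
\begin{equation}\label{eq:Nprops}
N_+N_-=R\widetilde R,\qquad N_--N_+=\gamma w .
\end{equation}

\emph{Step 2: zeros and poles.} We claim that
\begin{equation}\label{eq:orders}
\ord_\infty f=2,\qquad \ord_\xi f=s_{k+1}(\xi)-s_k(\xi)\quad\text{for }\xi\in\mathbb{C}\setminus\cB .
\end{equation}
As $z\to\infty$ we have $X_{2k}\to-1$ and $w\to1$, so $N_-\to\gamma$. Both $R$ and $\widetilde R$ have simple zeros at $\infty$. Hence $f=R\widetilde R/N_-^2$ has a double zero there.

Let $\xi\notin\cB$ be an active eigenvalue, so that $s_k(\xi)=s_{k+1}(\xi)=0$. If one of $N_\pm$ has a pole at $\xi$, then $f(\xi)=1$, because $N_--N_+$ is finite. Suppose that neither has a pole. One of $R$ and $\widetilde R$ has a pole at $\xi$, and the other has at most a simple zero. So $N_+N_-=R\widetilde R$ does not vanish at $\xi$. In both cases $\ord_\xi f=0$.

At any other $\xi\in\mathbb{C}\setminus\cB$, both $N_\pm$ are analytic. By \eqref{eq:Nprops} at most one of them vanishes, and its order is then $\ord_\xi R+\ord_\xi\widetilde R$. If $R(\xi)=0$, the first expression in \eqref{eq:N} gives
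\[
N_\pm(\xi)=-\tfrac12\gamma\,w(\xi)\,\big(s_k(\xi)\pm1\big).
\]
The simple zero of $R$ therefore belongs to $N_-$ if $s_k(\xi)=1$ and to $N_+$ if $s_k(\xi)=-1$. It contributes $-s_k(\xi)$ to $\ord_\xi f$. If $\widetilde R(\xi)=0$, then $X_{2k+1}(\xi)=-X_{2k+2}(\xi)$ by \eqref{eq:I1}, and the second expression gives
\[
N_\pm(\xi)=\tfrac12\gamma\,w(\xi)\,\big(s_{k+1}(\xi)\mp1\big).
\]
This zero contributes $s_{k+1}(\xi)$. This proves \eqref{eq:orders}.

\emph{Step 3: no bands.} If $\cB=\emptyset$, then $w\equiv1$ and $f$ is rational, so its orders sum to zero. By \eqref{eq:orders}, the integer $\sum_\xi s_k(\xi)$ decreases by $2$ at each step. Its absolute value is at most $n-1$, so it cannot decrease $n$ times. The run therefore stops at some $k\le n$, and Theorem~\ref{thm:invariant} completes the proof of (a).

\emph{Step 4: boundary values.} Now let $\cB\ne\emptyset$ and $\vartheta\neq0$. Inside a band, apart from finitely many points, $R$ and $X_{2k}$ are real and the boundary values of $w$ are purely imaginary. At such points $N_+$ and $N_-$ are complex conjugates, so $|f|=1$.

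Consider any $x\in\cB$. In each of the two half-planes, $f$ is a meromorphic function of $(z-x)^{1/2}$ near $x$. Hence $f(z)=(z-x)^{l/2}(a+o(1))$ for some integer $l$ and some $a\ne0$. Since $|f|=1$ on a real interval ending at $x$, we must have $l=0$ and $|a|=1$. Thus $|f(z)|\to1$ as $z$ approaches any point of $\cB$.

\emph{Step 5: conclusion.} By \eqref{eq:orders}, the function
\[
\log|f(z)|+2g_{\cB}(z,\infty)+\sum_\xi\big(s_{k+1}(\xi)-s_k(\xi)\big)\,g_{\cB}(z,\xi)
\]
has only removable singularities in $\overline{\mathbb{C}}\setminus\cB$ and is harmonic there. It tends to $0$ at $\cB$, so it vanishes identically by the maximum principle. At $z=0$ this reads
\[
\log|f(0)|=-2g_{\cB}(0,\infty)-(\Omega_{k+1}-\Omega_k).
\]
Finally, $X_{2k}(0)=\vartheta$, $X_{2k+1}(0)=-\vartheta$ and $w(0)=|\vartheta|$. If $\vartheta>0$, then \eqref{eq:N} gives $N_+(0)=\widetilde R(0)$ and $N_-(0)=R(0)$. If $\vartheta<0$, these values are interchanged. Therefore
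\[
f(0)=\big(\|\be_{k+1}\|_{\bA}^2/\|\be_k\|_{\bA}^2\big)^{\sgn(\vartheta)}.
\]
Summing the logarithms over the steps proves \eqref{eq:main}, and \eqref{eq:Omega} gives the last assertion.
\end{proof}

The theorem contains the setting of \cite{CW,Powell}. Suppose that the first step is an exact line search and that $\bp_1=\br_1+\beta\bp_0$ is made $\bA$-conjugate to $\bp_0$. Then $\br_1\T\bp_1=\br_1\T\br_1$ and $\br_2\T\br_1=0$. By induction, the method with exact line searches and conjugate consecutive directions is the exact run from $(\br_1,\bp_1)$, with $\vartheta=1$. It terminates if and only if the reflected matrix of that state has the same eigenvalues as $\bA$. Otherwise its convergence factor is $\exp(-g_{\cB}(0,\infty))$.

\subsection{An Equivalent Error-Free Run}\label{sec:measure}

When $n$ is large or the bands are narrow, $\Omega_k$ can be large, and the asymptotic rate may emerge only late. The next theorem is useful from the first iteration. By \emph{CG for a measure} $\nu$ we mean the exact run, from a standard start, for multiplication by $x$ on $L^2(\nu)$ with initial residual the constant function $1$.

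\begin{theorem}\label{thm:measure}
Consider an exact run with $\vartheta>0$ and $\cB\ne\emptyset$. There is a positive measure $\nu$ such that
\begin{equation}\label{eq:nu}
\int\frac{d\nu(x)}{x-z}=-\frac{w(z)+X_{-1}(z)}{2zR_{-1}(z)} .
\end{equation}
It consists of the density $\sqrt{-\Delta(x)}\big/\big(2\pi x\,|R_{-1}(x)|\big)$ on $\cB$ and finitely many point masses in $[\lambda_1,\lambda_n]$. For every $k$, the run has the same $\alpha_k$, $\beta_k$ and $\|\br_k\|$ as CG for $\nu$, and
\begin{equation}\label{eq:min}
\|\be_k\|_{\bA}^2=\vartheta\min_{\deg\varphi\le k,\ \varphi(0)=1}\int\frac{\varphi(x)^2}{x}\,d\nu(x).
\end{equation}
\end{theorem}

\begin{proof}
For $j\ge0$ let $m_j=2R_j/(w-X_{j-1})$. This function is analytic at $\infty$ and vanishes there. Since $w^2-X_j^2=-4zR_jR_{j+1}$, we also have $m_{j+1}=-(w+X_j)/(2zR_j)$ for $j\ge-1$. Here $R_j\not\equiv0$ by Theorem~\ref{thm:invariant}. In particular, $m_0$ is the right side of \eqref{eq:nu}. By \eqref{eq:I1},
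\[
\frac1{m_j}=\frac{w+X_j}{2R_j}-\gamma_jz=-z\,(m_{j+1}+\gamma_j),
\]
so that
\begin{equation}\label{eq:cf}
m_j=-\frac{1}{z\,(\gamma_j+m_{j+1})},\qquad \frac1{\gamma_j}=-\lim_{z\to\infty}z\,m_j(z).
\end{equation}

This is a continued fraction with positive coefficients, and we apply the classical argument of Stieltjes \cite{Stieltjes}. Consider the functions $\sum_i a_i/(x_i-z)$ with finitely many terms, $a_i\ge0$ and $x_i\ge0$. For $\gamma>0$, the map $m\mapsto-1/(z(\gamma+m))$ preserves this class. Indeed, the image is real rational, vanishes at $\infty$, maps the upper half-plane into itself, and has no negative poles. The map also increases by one the order to which two functions agree at $\infty$.

Replace $m_N$ by $0$ in \eqref{eq:cf} and recur down to $j=0$. We obtain the transform of a positive measure $\nu_N$ on $[0,\infty)$, which differs from $m_0$ by $O(z^{-N-1})$. Write $m_0=-\sum_{l\ge0}M_lz^{-l-1}$ near $\infty$. Then the $l$th moment of $\nu_N$ is $M_l$ for $l<N$. By Helly's theorem a subsequence of the $\nu_N$ converges to a positive measure $\nu$, whose moments are the $M_l$ because the higher moments stay bounded. The $M_l$ grow at most geometrically, so $\nu$ has compact support and \eqref{eq:nu} holds.

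The function $m_0$ is analytic at $0$, since $w(0)+X_{-1}(0)=\vartheta-\vartheta=0$. It has continuous boundary values on the real axis, except possibly at eigenvalues of $\bA$ and at zeros of $R_{-1}$. These finitely many points lie in $[\lambda_1,\lambda_n]$. The boundary values are real off $\cB$. On $\cB$ their imaginary part has modulus $\sqrt{-\Delta}/(2x|R_{-1}|)$. The Stieltjes inversion formula gives the stated description of $\nu$. In particular, its support is an infinite compact subset of $(0,\infty)$.

Now run CG for $\nu$, and mark its quantities with a star. This run never stops, because the support is infinite. Lemma~\ref{lem:identities} and the derivation of \eqref{eq:cf} are algebraic and apply to it without change. It has $\by_{-1}^*=\bm{0}$, so $X^*_{-1}\equiv-1$, $w^*\equiv1$ and $m_0^*=R_0^*=m_0$. By \eqref{eq:cf}, the function $m_j$ determines both $\gamma_j$ and $m_{j+1}$. Hence $\gamma_j^*=\gamma_j$ and $m_j^*=m_j$ for all $j$. Since $\gamma_{2k}=\|\br_k\|^{-2}$ and $\gamma_{2k+1}=\alpha_k\|\br_k\|^2$, the coefficients and residual norms of the two runs agree.

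The identity $m_{2k}=m_{2k}^*$ continues analytically along the negative axis to $z=0$. There $m_{2k}(0)=\|\be_k\|_{\bA}^2/\vartheta$, while $m_{2k}^*(0)$ is the squared energy norm of the error of CG for $\nu$. The optimality property of CG from a standard start gives \eqref{eq:min}.
\end{proof}

\begin{corollary}\label{cor:cheb}
Let $\widehat\kappa=\max(\lambda_n,\mu_n)/\min(\lambda_1,\mu_1)$. Every exact run with $\vartheta>0$ satisfies
\[
\|\be_k\|_{\bA}\le2\left(\frac{\sqrt{\widehat\kappa}-1}{\sqrt{\widehat\kappa}+1}\right)^{k}\|\be_0\|_{\bA}.
\]
\end{corollary}

\begin{proof}
If $\cB\ne\emptyset$, use in \eqref{eq:min} the scaled Chebyshev polynomial of the interval from $\min(\lambda_1,\mu_1)$ to $\max(\lambda_n,\mu_n)$, which contains the support of $\nu$. If $\cB=\emptyset$, replace $\bp_0$ by $(1+t)\bp_0$ with $t>0$. Then $\vartheta>1$, so $\cB\neq\emptyset$. Letting $t\to0$ gives the bound for all $k$ up to termination.
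\end{proof}

\section{CG with Approximate Dot Products}\label{sec:dots}

We now return to the setting of \cite{qdot}. The run has a standard start, and the dot products are the only inexact operations. Thus $X_{-1}\equiv-1$, $\Delta_{-1}\equiv1$ and $\vartheta_{-1}=1$.

\subsection{Finitely Many Errors of Any Size}\label{sec:finite}

\begin{theorem}\label{thm:dots}
Consider a run from a standard start in which $\delta_j=0$ for all $j\ge2m$ and $\br_m,\bp_m$ are nonzero. Let
\[
W=\sum_{j\ge0}|\delta_j-\delta_{j+1}| .
\]
The state $(\br_m,\bp_m)$ has balance
\begin{equation}\label{eq:theta}
\vartheta=1+2\sum_{j\ge0}(-1)^j\delta_j ,
\end{equation}
and the run converges to the solution, or reaches it, if and only if $\vartheta>0$. In that case the eigenvalues of the reflected matrix of $(\br_m,\bp_m)$ satisfy
\begin{equation}\label{eq:edges}
\mu_1\ge\frac{\vartheta^2}{(1+4W)^2}\,\lambda_1,\qquad \mu_n\le(1+2W)^2\lambda_n .
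\end{equation}
Consequently, from iteration $m$ on, Corollary~\ref{cor:cheb} holds with
\[
\sqrt{\widehat\kappa}\le\frac{(1+2W)(1+4W)}{\vartheta}\,\sqrt\kappa .
\]
\end{theorem}

\begin{proof}
Formula \eqref{eq:theta} follows from \eqref{eq:atzero}, and the convergence criterion is Theorem~\ref{thm:main}. We have $|\delta_j|\le\sum_{i\ge j}|\delta_i-\delta_{i+1}|$. Summation by parts therefore shows that, for any real sequence with $h_{-1}=0$,
\begin{equation}\label{eq:abel}
\Big|\sum_{i=0}^j\delta_i(h_i-h_{i-1})\Big|\le W\max_{i\le j}|h_i| .
\end{equation}
Taking $h_i=1$ for even $i$ and $h_i=0$ for odd $i$ gives $|\vartheta_j|\le1+2W$ for all $j$.

We treat the two ends of the spectrum together. Either let $z>\lambda_n$, $z_0=\infty$ and $q=\lambda_n/z$, or let $0<z<\lambda_1$, $z_0=0$ and $q=z/\lambda_1$. In both cases $q<1$, the matrix $\bG(z)$ is definite, and $\Delta_j(z_0)=X_j(z_0)^2$. Put
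\[
h_j=X_j(z)-X_j(z_0),\qquad h=\max_{j\le2m}|h_j|,\qquad \rho=\max_{j\le 2m}|X_j(z_0)| .
\]
In the first case $h_j=2\by_j\T\bC\bG\by_{j+1}$ and $\rho=1$. In the second, $h_j=2z\,\by_j\T\bC^{-1}\bG\by_{j+1}$ and $\rho\le1+2W$. The Cauchy--Schwarz inequality gives, in both cases,
\begin{equation}\label{eq:cs}
h_j^2\le4qz\,R_j(z)R_{j+1}(z)=q\,\big(X_j(z)^2-\Delta_j(z)\big).
\end{equation}
On the other hand, \eqref{eq:I3} and \eqref{eq:abel} give
\begin{equation}\label{eq:drift}
|\Delta_j(z)-\Delta_j(z_0)|\le2Wh .
\end{equation}
Substituting \eqref{eq:drift} in \eqref{eq:cs} yields $h^2\le q\,(h^2+2\rho h+2Wh)$. Hence $h\le2q(\rho+W)/(1-q)$.

Suppose that $z$ is an eigenvalue of the reflected matrix. Then $\Delta_{2m}(z)=0$ by \eqref{eq:det}, so \eqref{eq:drift} gives $\Delta_{2m}(z_0)\le2Wh$. It follows that
\[
\frac1q\le1+\frac{4W(\rho+W)}{\Delta_{2m}(z_0)} .
\]
For $z_0=\infty$ the right side is $(1+2W)^2$. For $z_0=0$ it is at most
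\[
\frac{\vartheta^2+4W(1+3W)}{\vartheta^2}\le\frac{(1+4W)^2}{\vartheta^2}.
\]
Eigenvalues inside $[\lambda_1,\lambda_n]$ satisfy \eqref{eq:edges} trivially, because $\vartheta\le1+2W$.
\end{proof}

The convergence criterion does not involve the matrix. Suppose that exactly one dot product is wrong. If it is $c_k$, then CG converges precisely when $c_k<2\,\br_k\T\br_k$. If it is $d_k$, then CG converges precisely when $d_k>\frac23\,\bp_k\T\bA\bp_k$. An underestimate of $\br_k\T\br_k$ by any factor is therefore tolerated. An underestimate of $\bp_k\T\bA\bp_k$ by more than one third is never repaired by later exact steps.

The theorem also shows that the relevant quantity is the variation $W$ of the errors. A kernel that discards a slowly varying fraction of both dot products has small $W$ compared with the sum of its errors. This is one mechanism by which very loose tolerances, such as those in \cite{qdot}, can be harmless. We do not claim that it accounts for those particular experiments.

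\subsection{One Small Error}\label{sec:small}

For a single small error the bands can be written down to first order.

\begin{corollary}\label{cor:small}
Let $\bA$ have distinct eigenvalues, with unit eigenvectors $\bm{v}_i$. Fix an iteration $k$ at which the error-free run from a standard start has $\br_k\ne\bm{0}$. In terms of that run, let
\[
\omega_i=\frac{(\bm{v}_i\T\br_k)^2-(\bm{v}_i\T\br_{k+1})^2}{\lambda_i\,\alpha_k\|\br_k\|^2}.
\]
Suppose that the only error is $\delta_{2k+1}=\delta\ne0$. Then, as $\delta\to0$ with everything else fixed, the bands from iteration $k+1$ on are given by
\[
\mu_i=\lambda_i\,(1-4\delta\omega_i)+O(\delta^2).
\]
If no $\omega_i$ is zero, then $g_{\cB}(0,\infty)=\frac1n\log\frac1{|\delta|}+O(1)$.
\end{corollary}

\begin{proof}
By \eqref{eq:I2} and \eqref{eq:I3}, the invariant after the error is
\[
\Delta(z)=1+\frac{4\delta}{\gamma_{2k+1}}\big(R_{2k+2}-R_{2k}\big)=1-\sum_{i=1}^n\frac{4\delta\lambda_i\omega_i+O(\delta^2)}{\lambda_i-z}.
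\]
In particular $\mu_i\to\lambda_i$ as $\delta\to0$. Comparing residues with \eqref{eq:det} shows first that $\mu_i-\lambda_i=O(\delta)$, and then gives the expansion.

If no $\omega_i$ vanishes, all $n$ bands have length of exact order $|\delta|$. Let $\chi$ be the monic polynomial whose zeros are their midpoints. Its derivative is bounded above and away from zero near each $\lambda_i$. Hence there are constants $0<a<b$ such that, for small $\delta$,
\[
\chi^{-1}\big([-a|\delta|,\,a|\delta|]\big)\subseteq\cB\subseteq\chi^{-1}\big([-b|\delta|,\,b|\delta|]\big),
\]
and both preimages are real. The Green function of $\chi^{-1}([-t,t])$ with pole at $\infty$ is $\frac1n\,g_{[-1,1]}(\chi(z)/t,\infty)$. At $z=0$ this equals $\frac1n\log\frac1t+O(1)$ as $t\to0$. Monotonicity of the Green function completes the proof.
\end{proof}

The numbers $\omega_i$ sum to one. They are the shares of the eigenvectors in the decrease of $\|\be\|_{\bA}^2$ during the affected step. When none of them is zero, one error of size $\delta$ replaces finite termination by an asymptotic gain of $\log_{10}(1/|\delta|)+O(1)$ digits per $n$ iterations.

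\subsection{Unbiased Errors in Every Iteration}\label{sec:random}

If the errors never stop, the bands keep moving, and Theorem~\ref{thm:main} no longer gives the rate. The evolution law \eqref{eq:I3} still yields an upper bound. Bias has to be excluded for long runs. For example, if $\delta_{2k}=0$ and $\delta_{2k+1}=\sigma>0$ for all $k$, then by \eqref{eq:atzero} the error increases at every step with $(2k+1)\sigma>1$. Unbiased errors of the same size can be tolerated for a number of steps of order $1/\sigma^2$.

\begin{theorem}\label{thm:random}
Consider a run from a standard start in which the $j$th computed dot product is $1+\eta_j$ times its exact value. Suppose that $|\eta_j|\le\frac12$ and that, conditionally on all earlier computation, $\eta_j$ has mean zero and variance at most $\sigma^2$. Let $N\ge1$. With probability at least $1-2000\,\sigma^2N$, either the run reaches the solution within $N$ steps, or it performs $N$ steps and
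\[
\|\be_N\|_{\bA}\le2\,\kappa^{1/4}\exp\Big(-\frac{N}{12\sqrt\kappa}\Big)\,\|\be_0\|_{\bA}.
\]
\end{theorem}

\begin{proof}
We have $\delta_j=-\eta_j+\eta_j^2/(1+\eta_j)$, so $-\frac13\le\delta_j\le1$. Writing $\mathbb{E}$ for expectation given the past, $|\mathbb{E}\,\delta_j|\le2\sigma^2$ and $\mathbb{E}\,\delta_j^2\le4\sigma^2$. For $z<0$ both terms of $\Delta_j=X_j^2+4|z|R_jR_{j+1}$ are nonnegative. Define
\[
Y_j=4(\vartheta_j-1)^2+\big(\Delta_j(-\lambda_1)-1\big)^2+\big(\Delta_j(-\lambda_n)-1\big)^2,\qquad Y_{-1}=0 .
\]

Suppose that $Y_{j-1}\le1$. By \eqref{eq:atzero}, the expected increase of the first term is at most $80\sigma^2$. Fix $z\in\{-\lambda_1,-\lambda_n\}$, and let $X_j^\circ$ be the value that $X_j$ would have if $\delta_j$ were zero. By \eqref{eq:I3}, $\Delta_j$ would then equal $\Delta_{j-1}\le2$, so $|X_j^\circ|$ and $|X_{j-1}|$ are at most $\sqrt2$. By \eqref{eq:y}, $X_j=X_j^\circ+2\delta_jt_j$, where $t_j=\by_j\T\bA\bG\by_j/\|\by_j\|^2\in[0,1]$. Hence
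\[
D:=\Delta_j-\Delta_{j-1}=2\delta_j(X_j^\circ-X_{j-1})+4\delta_j^2t_j ,
\]
and $X_j^\circ$, $X_{j-1}$ and $t_j$ are determined by the past. It follows that $|\mathbb{E}D|\le28\sigma^2$ and $|D|\le10|\delta_j|$, so $\mathbb{E}D^2\le400\sigma^2$. Each of the last two terms of $Y_j$ therefore has expected increase at most $456\sigma^2$. Altogether $\mathbb{E}\,Y_j\le Y_{j-1}+1000\sigma^2$.

Stop this process when it first exceeds $1$ or when the run stops. By Markov's inequality, with probability at least $1-2000\sigma^2N$ we have $Y_j\le1$ for all $j\le2N-1$ that the run reaches. We work on this event. There $\vartheta_j\ge\frac12$, which excludes $\bp_k=\bm{0}$ for $k<N$, since that would give $\vartheta_{2k}=-1$. We may also assume that $\br_k\ne\bm{0}$ for $k\le N$.

From $R_j(-\lambda_1)\ge R_j(0)/2$ and $R_j(-\lambda_n)\ge\|\by_j\|^2/(2\lambda_n)$ we obtain
\begin{equation}\label{eq:products}
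R_j(0)R_{j+1}(0)\le\frac{\Delta_j(-\lambda_1)}{\lambda_1}\le\frac2{\lambda_1},\qquad
\|\by_j\|^2\|\by_{j+1}\|^2\le\lambda_n\Delta_j(-\lambda_n)\le2\lambda_n .
\end{equation}
Let $E_k=R_{2k}(0)=\|\be_k\|_{\bA}^2$ and $F_k=R_{2k+1}(0)$. By \eqref{eq:atzero}, $E_k-E_{k+1}\ge\gamma_{2k+1}/2$ and $F_k-F_{k-1}\ge\gamma_{2k}/2$. By \eqref{eq:products} and $1+\delta_j\ge\frac23$, we have $\gamma_{2k}\gamma_{2k+1}\ge2/(9\lambda_n)$ and $E_kF_k\le2/\lambda_1$. Thus
\[
\Big(1-\frac{E_{k+1}}{E_k}\Big)\Big(1-\frac{F_{k-1}}{F_k}\Big)\ge\frac1{36\kappa}.
\]
For $a,b\in[0,1]$ we have $(1-a)(1-b)\le e^{-2\sqrt{ab}}$. Applying this to the two factors above and multiplying over $k=1,\dots,N-1$ gives
\[
\frac{E_N}{F_{N-1}}\le\frac{E_1}{F_0}\exp\Big(-\frac{N-1}{3\sqrt\kappa}\Big).
\]
Finally, $E_NF_{N-1}\le2/\lambda_1$, $E_1\le E_0$, and $F_0=(1+\delta_0)^2/\|\br_0\|^2\ge4/(9\lambda_nE_0)$. Therefore
\[
E_N^2\le\tfrac92\,\kappa\,E_0^2\exp\Big(-\frac{N-1}{3\sqrt\kappa}\Big),
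\]
and the result follows on taking fourth roots.
\end{proof}

To reduce the error by a factor $\tau<1$, take $N=\lceil12\sqrt\kappa\,\log(2\kappa^{1/4}/\tau)\rceil$. A relative standard deviation $\sigma$ equal to a small multiple of $N^{-1/2}$ then suffices, which is of order $\kappa^{-1/4}$ up to the logarithm. The last part of the proof is a potential function argument for the accelerated rate. A different one, for error-free CG, is given in \cite{KV}.

\section{Worked Examples}\label{sec:examples}

\subsection{The Scalar Case}

Let $n=1$ and $\bA=\lambda$. Then $\mu=\vartheta^2\lambda$, and for $\vartheta\ne0,\pm1$ the only band joins $\lambda$ to $\vartheta^2\lambda$. Direct substitution in the exact recurrence gives $r_{k+1}/r_k=(\vartheta-1)/(\vartheta+1)$. This agrees with \eqref{eq:main} and \eqref{eq:interval} for both signs of $\vartheta$.

A single error $\delta_0>0$ has $W=\delta_0$ and $\vartheta=1+2W$, so the bound on $\mu_n$ in \eqref{eq:edges} is attained. For $0<\vartheta<1$ we have $\sqrt{\widehat\kappa}=1/\vartheta$. The factor $1/\vartheta$ in Theorem~\ref{thm:dots} therefore cannot be removed.

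\subsection{The Example of Crowder and Wolfe}

The example in \cite{CW} has
\[
\bA=\operatorname{diag}\big(\tfrac1{10},1,1\big),\qquad
\br_0=\tfrac1{\sqrt6}\big(-1,\sqrt5,0\big)\T,\qquad
\bp_0=\tfrac1{4\sqrt{30}}\big(-10\sqrt5,\,14,\,-3\sqrt6\big)\T .
\]
Here $\vartheta=1$. With $a=(\frac1{10}-z)^{-1}$ and $b=(1-z)^{-1}$,
\[
\Delta(z)=\Big(\frac a{12}+\frac{7b}6-1\Big)^2-\frac{5z}{72}\,(a+5b)^2,
\]
whose zeros are $\frac14,\frac14,\frac85$. The three bands join to form $\cB=[\frac1{10},\frac85]$. This interval contains $[\lambda_1,\lambda_n]$, so every $\Omega_k$ is zero. By \eqref{eq:main} and \eqref{eq:interval}, each step multiplies $\|\be_k\|_{\bA}$ by exactly $(4-1)/(4+1)=3/5$, which is the factor found in \cite{CW}.

\subsection{Two Separate Bands}

Let $\bA=\operatorname{diag}(1,4)$, $\br_0=(1,1)\T$ and $\bp_0=(2,1)\T$. Then $\vartheta=2$ and $\mu_{1,2}=(9\mp\sqrt{17})/2$, so the bands are $[1,\mu_1]$ and $[4,\mu_2]$. The next two residuals are $\br_1=(\frac12,0)\T$ and $\br_2=(\frac15,-\frac15)\T$. One finds $Z_0=Z_2=\{\frac52\}$ and $Z_1=\emptyset$, with $s_0(\frac52)=1$ and $s_2(\frac52)=-1$. Hence $\Omega_1-\Omega_0=\Omega_2-\Omega_1$, and \eqref{eq:main} predicts the same reduction in both steps. Indeed, the values of $\|\be_k\|_{\bA}^2$ are $\frac54$, $\frac14$ and $\frac1{20}$.

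\section{Conclusion}

Once exact arithmetic resumes, the asymptotic rate of CG is determined by the sign of the balance and by the eigenvalues of one rank-two modification of $\bA$. This holds whatever the size or origin of the earlier errors. For approximate dot products it gives two concrete design criteria. A kernel should keep the alternating sum \eqref{eq:theta} away from zero on the positive side, and its relative errors should either vary little or be unbiased.

The exact formula requires the errors to stop. For errors in every iteration we have proved only an upper bound, with unoptimized constants, and only for unbiased errors in the dot products. It remains open whether the rate of such a run can be expressed exactly through its moving bands. We have also not attempted the corresponding analysis for pipelined variants of CG, whose auxiliary recurrences enlarge the state.

\begin{thebibliography}{99}

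\bibitem{BCM} T.~Bake, E.~Carson, and Y.~Ma, \emph{Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm}, arXiv:2510.11379, 2025.

\bibitem{Chen} T.~Chen, \emph{A simple stability analysis of the Lanczos algorithm in finite precision arithmetic}, arXiv:2608.21268, 2026.

\bibitem{CW} H.~Crowder and P.~Wolfe, \emph{Linear convergence of the conjugate gradient method}, IBM J. Res. Develop., 16 (1972), pp.~431--433.

\bibitem{qdot} J.~Diffenderfer, D.~Osei-Kuffuor, and H.~Menon, \emph{QDOT: Quantized dot product kernel for approximate high-performance computing}, arXiv:2105.00115, 2021.

\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen, \emph{From potential theory to matrix iterations in six steps}, SIAM Rev., 40 (1998), pp.~547--578.

\bibitem{GSTT} S.~Gratton, E.~Simon, D.~Titley-Peloquin, and Ph.~L. Toint, \emph{Exploiting variable precision in GMRES}, arXiv:1907.10550, 2019.

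\bibitem{Greenbaum} A.~Greenbaum, \emph{Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989), pp.~7--63.

\bibitem{GS} A.~Greenbaum and Z.~Strako\v{s}, \emph{Predicting the behavior of finite precision Lanczos and conjugate gradient computations}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~121--137.

\bibitem{HS} M.~R. Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952), pp.~409--436.

\bibitem{KV} S.~Karimi and S.~Vavasis, \emph{A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent}, arXiv:1712.09498, 2017.

\bibitem{Moser} J.~Moser, \emph{Geometry of quadrics and spectral theory}, in The Chern Symposium 1979, Springer, 1980, pp.~147--188.

\bibitem{MV} J.~Moser and A.~P. Veselov, \emph{Discrete versions of some classical integrable systems and factorization of matrix polynomials}, Comm. Math. Phys., 139 (1991), pp.~217--243.

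\bibitem{Notay} Y.~Notay, \emph{On the convergence rate of the conjugate gradients in presence of rounding errors}, Numer. Math., 65 (1993), pp.~301--317.

\bibitem{Powell} M.~J.~D. Powell, \emph{Some convergence properties of the conjugate gradient method}, Math. Programming, 11 (1976), pp.~42--49.

\bibitem{Ragnisco} O.~Ragnisco, \emph{A discrete Neumann system}, Phys. Lett. A, 167 (1992), pp.~165--171.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{SV} P.~Sao and R.~Vuduc, \emph{Self-stabilizing iterative solvers}, in Proceedings of the Workshop on Latest Advances in Scalable Algorithms for Large-Scale Systems, ACM, 2013.

\bibitem{SY} M.~Sodin and P.~Yuditskii, \emph{Almost periodic Jacobi matrices with homogeneous spectrum, infinite dimensional Jacobi inversion, and Hardy spaces of character-automorphic functions}, J. Geom. Anal., 7 (1997), pp.~387--435.

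\bibitem{Stieltjes} T.~J. Stieltjes, \emph{Recherches sur les fractions continues}, Ann. Fac. Sci. Toulouse, 8 (1894), pp.~J1--J122.

\bibitem{Suris} Yu.~B. Suris, \emph{A discrete-time Garnier system}, Phys. Lett. A, 189 (1994), pp.~281--289.

\bibitem{Teschl} G.~Teschl, \emph{Jacobi Operators and Completely Integrable Nonlinear Lattices}, American Mathematical Society, 2000.

\bibitem{Widom} H.~Widom, \emph{Extremal polynomials associated with a system of curves in the complex plane}, Adv. Math., 3 (1969), pp.~127--232.

\end{thebibliography}

\end{document}
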